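# A Joint Scaling Law for Time, Model Size, Data and Optimizer Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Bordelon, Atanasov and Pehlevan used a random feature model to predict how the test loss of gradient flow falls when one of training time $t$, model size $N$ or dataset size $P$ is scarce. We determine the loss of this model with all three finite, and then optimize over all methods that combine past gradients linearly. For eigenvalues $j^{-b}$ and target energies $j^{-a}$, with any $a,b>1$, the loss is governed by one function $\Phi(k)\approx k^{1-a}+k^{1-b}/N+k^{1-2b}/P$ of the number $k$ of resolved modes. Gradient flow resolves $\min\{N,P,t^{1/b}\}$ modes. The best optimizer whose coefficients use $B$ bits of information about the sampled features and data resolves
$$k=\min\{N,\;P,\;t^{2/b}\min(t,\sqrt B)\}.$$
The upper bound on its loss holds up to constants, and the lower bound up to logarithms. On hard tasks, the compute-optimal exponent rises from $\frac{a-1}{1+b}$ to $\frac{(a-1)(b+2)}{2b+2}$, and no method in the class does better.

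## 1 Introduction

The losses of large networks follow power laws in their training resources, and these laws guide how compute is spent (Kaplan et al., 2020; Hoffmann et al., 2022). Bordelon, Atanasov and Pehlevan (2024), henceforth BAP, analyzed a solvable model of this behavior with dynamical mean field theory. Their main prediction consists of three bottleneck scalings, each derived with the other two resources infinite:
$$\mathcal L\approx t^{-(a-1)/b},\qquad \mathcal L\approx P^{-\min\{a-1,2b\}},\qquad \mathcal L\approx N^{-\min\{a-1,2b\}}.\tag{1}$$
Adding these terms gives their compute-optimal law, in which training time grows faster than model size. We prove a joint law for the same model and find how far the optimizer can improve it. Three effects emerge.

**The Optimizer Only Sets the Number of Resolved Modes.** The same function $\Phi$ describes gradient flow, the best fixed schedule and the best adaptive method.

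**Tuning Is a Scaling Resource.** Sampling the features and data moves the eigenvalues slightly. An optimizer can exploit the gaps between the top $m$ eigenvalues only if it has about $m^2$ bits of information about them.

**The Compute-Optimal Asymmetry Can Reverse.** Under the best optimizer, model size should grow faster than the number of steps.

The paper contributes the following.

1. A two-sided law for gradient flow and gradient descent, joint in $t,N,P$ and the noise level, for all $a,b>1$ (Theorem 1).
2. Our main result: the optimal loss over all gradient-span methods with $B$ bits of tuning, for every $1\le B\le\infty$ (Theorem 2).
3. The resulting compute-optimal exponents (Corollary 3).

### 1.1 Related Works

Atanasov et al. (2025) rederived the equations of BAP diagrammatically. Rigorous deterministic equivalents exist for random feature ridge regression (Defilippis et al., 2024) and for spectral filters without a random projection (Cheng, 2026). The closest rigorous joint law is that of Lin, Wu and Bartlett (2025). Their gradient descent result assumes $a-1<b$, noise of constant order and $t\lesssim P^b$, and averages over a prior on the target. Theorem 1 removes these restrictions, the last one away from the interpolation threshold.

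Individual terms of $\Phi$ are known. Paquette et al. (2024) found the width term and its effect on compute-optimal exponents for one-pass SGD. Wen et al. (2026) derived it rigorously for population gradient descent. Velikanov, Panov and Yarotsky (2024) studied noiseless saturation in $P$.

Momentum and schedules for stochastic training in this model were studied by Ferbach et al. (2025) and Bordelon and Mori (2026). For deterministic quadratics, Velikanov and Yarotsky (2024), building on Nemirovskiy and Polyak, established the time exponents that we recover at $B=1$ and $B=\infty$. Their lower bounds concern the training loss on constructed instances. Ours concern the test loss on typical instances at finite $N,P$.

Velikanov and Yarotsky also remark that the fastest rate needs very accurate roots, a theme of the finite-precision analyses of Greenbaum (1989) and Musco et al. (2018). Our upper bound uses the deflation polynomials of this literature, with repeated roots. Potential theory for conjugate gradients appears in Beckermann and Kuijlaars (2001). We know of no earlier form of the $\sqrt B$ law.

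## 2 Setup of the Model

We use the dimension-free form of the model (BAP, Appendix G).

**Teacher Model.** The base features are centered Gaussians with covariance $\Lambda=\operatorname{diag}(\lambda_j)$, and the target is linear with deterministic weights $w^\star$. With $f_j=\sqrt{\lambda_j}\,w_j^\star$, we assume
$$\lambda_j=j^{-b},\qquad C_0^{-1}j^{-a}\le f_j^2\le C_0j^{-a},\qquad a,b>1.$$
We write $\lambda_k=k^{-b}$ for real $k$ too.

**Student Model.** The projection $A$ is an $N\times\infty$ matrix. Its entries are i.i.d. with mean zero, variance one and sub-Gaussian norm at most $C_0$. With $F=\Lambda^{1/2}A^\top/\sqrt N$, the excess test loss of $w\in\mathbb R^N$ is
$$\mathcal L(w)=\|f-Fw\|^2.$$

**Training.** Let $Z\in\mathbb R^{P\times\infty}$ and $\xi\in\mathbb R^P$ have i.i.d. standard Gaussian entries, independent of $A$. Set
$$X=ZF/\sqrt P,\qquad y=(Zf+\sigma\xi)/\sqrt P,\qquad \hat{\mathcal L}(w)=\|y-Xw\|^2.$$
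Training starts at $w=0$. Gradient flow is $\dot w=X^\top(y-Xw)$. As in (1), we take $\sigma=0$ except where $\sigma$ appears explicitly.

**Optimizers.** A *schedule* of length $t$ is a real array $(\eta_{s,i})$, which defines
$$w_{s+1}=w_s+\sum_{i\le s}\eta_{s,i}X^\top(y-Xw_i),\qquad 0\le s<t.$$
This covers arbitrary learning rates, momenta and iterate averaging.

A *$B$-bit optimizer* is a list $\mathcal S$ of at most $2^B$ schedules, fixed before $A$ and $Z$ are drawn. The list may depend on $t,N,P,\Lambda$ and $w^\star$. Its loss is
$$\mathcal L(\mathcal S)=\inf_{\text{schedules in }\mathcal S}\mathcal L(w_t),$$
so the schedule may be selected with full knowledge of the instance. For $B=\infty$ the list may contain all schedules. This case includes line searches and conjugate gradients.

**Conventions.** Fix $\varepsilon\in(0,1)$. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $a,b,C_0,\varepsilon$. We put $n=\min(N,P)$ and always assume $n\ge C$. We call $N,P$ *separated* if $\max(N,P)\ge(1+\varepsilon)n$.

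## 3 Spectral Measures for Scaling Laws

Define
$$\Phi_1(k)=k^{1-a}+\frac{k^{1-b}L_1(k)}N,\qquad \Phi(k)=\Phi_1(k)+\frac{k^{1-2b}L_2(k)}P,$$
where $L_i(k)=\log(ek)$ if $a-1=ib$, and $L_i(k)=1$ otherwise.

Let $G=XX^\top$ have eigenvalues $\mu_1\ge\mu_2\ge\cdots$ and orthonormal eigenvectors $u_j$. Its rank is at most $n$. By induction, each schedule determines a polynomial $p$ of degree at most $t$, with $p(0)=1$, such that
$$w_t=X^\top\alpha,\qquad \alpha=G^+(1-p(G))y,\qquad \hat{\mathcal L}(w_t)=\int p^2\,d\nu.\tag{2}$$
Here $\nu=\sum_j\langle u_j,y\rangle^2\delta_{\mu_j}$ is the spectral measure of $G$ at $y$. Gradient flow satisfies (2) with $p(x)=e^{-tx}$.

A tail estimate for $\nu$ cannot give a lower bound for arbitrary polynomials, which could vanish where the mass lies. We therefore bound the mass in thin windows $I(x,\delta)=[(1-\delta)x,(1+\delta)x]$.

**Proposition 1** (Appendices A and B). *With probability at least $1-\varepsilon/4$:*

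*(a) $|\mu_j/\lambda_j-1|\lesssim\sqrt{j/n}$ for $j\le n$, and $\mu_1\le2$. If $N,P$ are separated, then $\mu_n\gtrsim\lambda_n$.*

*(b) $\nu(\mathbb R)\lesssim1$, and $\nu([0,\lambda_k])\lesssim\Phi(k)$ for $1\le k\le n$.*

*(c) $\nu(I(\lambda_k,\delta))\gtrsim\delta\,\Phi(k)$ whenever $C\max(k/n,1/k)\le\delta^3\le c$.*

The next result passes from training loss to test loss, simultaneously for every point a schedule can reach.

**Proposition 2** (Appendix C). *With probability at least $1-\varepsilon/4$, all $w=X^\top\alpha$ satisfy*
$$\hat{\mathcal L}(w)+\Phi(n)\lesssim\mathcal L(w)\lesssim\hat{\mathcal L}(w)+\Phi(n)+\lambda_n^2\|\alpha\|^2,\tag{3}$$
$$\|Xw\|^2\lesssim\|Fw\|^2\lesssim\|Xw\|^2+\lambda_n^2\|\alpha\|^2.\tag{4}$$

## 4 Results

**The Three Bottlenecks Form One Law.**

**Theorem 1** (Appendix D). *Consider gradient flow, or gradient descent with step size $1/2$. With probability at least $1-\varepsilon$, for all $\sigma\ge0$ and $1\le t\le n^b$,*
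$$\mathbb E_\xi\,\mathcal L(w_t)\asymp\Phi(k)+\frac{\sigma^2k}P,\qquad k=\min\{N,P,t^{1/b}\}.$$
*If $N,P$ are separated, this holds for all $1\le t\le\infty$.*

The time and data exponents in (1) follow. The model exponent is $\min\{a-1,b\}$, as in Paquette et al. (2024). The value $2b$ in (1) comes from a calculation that omits the variance due to $A$. When $a-1>b$, the mixed term $t^{-1+1/b}/N$ can exceed all three bottlenecks by a polynomial factor, so the law is not additive.

**The Best Optimizer at Every Level of Tuning.**

**Theorem 2** (Appendices D and E). *Let $t\ge1$ be an integer, let $1\le B\le\infty$, and put*
$$k=\min\{N,\;P,\;t^{2/b}\min(t,\sqrt B)\}.$$

*(a) Some $B$-bit optimizer has $\mathcal L(\mathcal S)\le C\,\Phi(k)$ with probability at least $1-\varepsilon$. Its schedules use no momentum, and the selection depends only on the eigenvalues of $G$.*

*(b) Every $B$-bit optimizer has $\mathcal L(\mathcal S)\ge\Phi(k)/(\log NP)^C$ with probability at least $1-\varepsilon$.*

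*(c) If $N,P$ are separated, $t$ steps of conjugate gradients on $\hat{\mathcal L}$ attain the bound in (a) for $B=\infty$.*

Parts (a) and (b) include the interpolation threshold $N=P$.

**Hyperparameter Sweeps Do Not Change the Exponent.** A sweep over polynomially many schedules has $B=O(\log NP)$. It gains at most logarithmic factors over the best single schedule, even if it selects by test loss.

A method that adapts its learning rate and momentum at every step, storing each with polylogarithmically many bits, resolves at most $t^{2/b+1/2}$ modes up to logarithms. Reaching $t^{2/b+1}$ requires about $t^2$ bits.

**Compute-Optimal Scaling.** Following BAP, let compute be $\mathsf C=Nt$, and let data be plentiful: $2N\le P\le\mathsf C^{O(1)}$. Set $\gamma=b$ for gradient descent. For the best optimizer with $B=t^\vartheta$ and $0\le\vartheta\le2$, set $\gamma=2b/(4+\vartheta b)$. The case $B=\infty$ is the same as $\vartheta=2$.

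**Corollary 3** (Appendix F). *The optimal loss is $\mathsf C^{-\beta+o(1)}$, where*
$$\beta=\frac{a-1}{1+\gamma}\quad\text{if }a-1\le b,\qquad \beta=\max\Big\{\frac{a-1}{a-b+\gamma},\frac b{1+\gamma}\Big\}\quad\text{if }a-1>b.$$
*That is, some allocation attains this loss and any given allocation does no better, each with probability at least $1-\varepsilon$.*

For hard tasks, $a-1\le b$, the exponents are as follows.

| Optimizer | Resolved modes | Optimal steps | $\beta$ |
|---|---|---|---|
| Gradient descent (BAP) | $t^{1/b}$ | $t\approx N^b$ | $\frac{a-1}{1+b}$ |
| Best fixed schedule | $t^{2/b}$ | $t\approx N^{b/2}$ | $\frac{2(a-1)}{2+b}$ |
| Best adaptive method | $t^{1+2/b}$ | $t\approx N^{b/(b+2)}$ | $\frac{(a-1)(b+2)}{2b+2}$ |

At the values $a-1=0.15$ and $b=2$ that BAP fit on CIFAR-5M, these are $0.05$, $0.075$ and $0.1$.

## 5 Conclusion

In this model, width and data determine the function $\Phi$, while steps and tuning determine how far along it training gets. The time exponent of BAP is specific to gradient descent. The best possible one depends on how much the optimizer knows about the sampled spectrum.

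Several limits remain. Theorem 2 is noiseless and has a logarithmic gap. It assumes exact vector arithmetic, and part (a) does not charge for selecting the schedule. It does not cover methods such as Adam that leave the span of the gradients.

## Appendix A. Preliminaries and Eigenvalues

Auxiliary letters are local to each proof. We use finitely many families of events. Each family fails with probability a small multiple of $\varepsilon$ once the constants, including the lower bound on $n$, are large.

**Power sums.** Let $\Theta\in\{\Phi_1,\Phi\}$ and $1\le k\le k'$, and let $\sum'$ run over powers of two. Term-by-term comparison gives
$$(k/k')^{a+2b}\lesssim\frac{\Theta(k')}{\Theta(k)}\lesssim1,\qquad {\sum_{j\le k}}'j^{2b}\Theta(j)\lesssim k^{2b}\Theta(k)+L_2(k),\tag{5}$$
$$\sum_{j\le k}f_j^2/\lambda_j\asymp k^{b+1-a}+L_1(k),\qquad n^{-2b}L_2(n)\lesssim\Phi(n).\tag{6}$$

**Concentration.** Let $\Gamma$ be $A/\sqrt N$ or $Z/\sqrt P$. Write $m$ for its number of rows, $g_j$ for its columns, and $W=\Gamma^\top\Gamma$. Theorem 9 of Koltchinskii and Lounici (2017) gives the following. If $S$ is deterministic, $\|S\|\le1$ and $u\ge\max(1,\|S\|_{\rm HS}^2)$, then with probability at least $1-e^{-u}$,
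$$\|S^\top(W-1)S\|\lesssim\sqrt{u/m}+u/m.\tag{7}$$

Apply (7) to the transpose of the block $\Gamma_*$ formed by the first $C_*m$ columns. For a large integer constant $C_*$, with probability at least $1-e^{-m}$,
$$\|\Gamma_*^\top v\|\ge\tfrac12\sqrt{C_*}\,\|v\|\quad\text{for all }v.\tag{8}$$

**Eigenvalues.** Let $D=\operatorname{diag}(d_j)$ be nonincreasing, with $0\le d_j\lesssim\lambda_j$. Put
$$Y=\Gamma D^{1/2},\qquad M=YY^\top,\qquad M'=Y^\top Y.$$
Since $\operatorname{tr}D(D+\lambda_k)^{-1}\lesssim k$, (7) with $u=Ck$ gives, for $k\le m$,
$$\|(D+\lambda_k)^{-1/2}(M'-D)(D+\lambda_k)^{-1/2}\|\lesssim\sqrt{k/m}.\tag{9}$$
The failure probabilities have a small sum over $k$. By the min–max principle, the $k$th eigenvalue of $M'$ is within $C\lambda_k\sqrt{k/m}$ of $d_k$.

We use this setup in two stages.

- *Stage 1:* $\Gamma=A/\sqrt N$ and $D=\Lambda$. Then $M'=K:=FF^\top$, with eigenvalues $\kappa_j$.
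- *Stage 2:* condition on $A$ and use an eigenbasis of $K$. In this basis $Z$ is still standard Gaussian, and $f$ has coordinates $\tilde f_j$. Take $\Gamma=Z/\sqrt P$ and $D=\operatorname{diag}(\kappa_j)$. Then $M=G$.

Stage 1 gives $|\kappa_j/\lambda_j-1|\lesssim\sqrt{j/N}$ for $j\le N$, and (8) gives $\kappa_N\gtrsim\lambda_N$. Hence $\kappa_j\asymp\lambda_j$ for $j\le N$, and $\kappa_j=0$ afterwards. Stage 2 then gives the first sentence of Proposition 1(a).

If $N,P$ are separated, let $m'=\min(N,\lceil(1+\varepsilon)P\rceil)$, and let $Z'$ be the first $m'$ columns of $Z$. Then $G\succeq\kappa_{m'}Z'Z'^\top/P$. The $n$th singular value of $Z'$ is at least $|\sqrt P-\sqrt{m'}|-u$ with probability at least $1-e^{-u^2/2}$ (Davidson and Szarek, 2001). Taking $u=c\sqrt P$ gives $\mu_n\gtrsim\lambda_n$.

## Appendix B. The Spectral Measure

### B.1 One Random Matrix

**Lemma 4.** *In the setup of Appendix A, suppose $n_0\le m$ and $|d_j/\lambda_j-1|\lesssim\sqrt{j/n_0}$ for $j\le n_0$. Fix a square-summable $\varphi$, and let $\nu_*$ be the spectral measure of $M$ at $z=\Gamma\varphi$. Let $k$ be an integer with $C\max(k/n_0,1/k)\le\delta^3\le c$. Split the indices into $H=\{j\le k/16\}$ and its complement $T$. Put*
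$$\lambda=\lambda_k,\quad J=\{j:d_j\in I(\lambda,\delta/2)\},\quad Q=\sum_{j\in H}\frac{\varphi_j^2}{d_j^2},\quad R^2=\|\varphi_T\|^2+\frac{\lambda^2kQ}m.$$
*With probability at least $1-Ce^{-c\delta k}$:*

*(i) $\nu_*([0,\lambda])\lesssim R^2$.*

*(ii) If $\varphi=D^{1/2}f$, the spectral measure of $M'$ at $f$ gives $[0,\lambda]$ mass at most $C(\|f_T\|^2+\lambda kQ/m)$.*

*(iii) If $\|\varphi_J\|^2\gtrsim\delta\|\varphi_T\|^2$, then $\nu_*(I(\lambda,\delta))\gtrsim\delta R^2$.*

*Proof.* Subscripts restrict columns, so $M=M_H+M_T$ and $z=z_H+z_T$. Put $\chi=\sqrt{k/m}$. The assumptions give $J\subset T\cap[1,2k]$ and $|J|\gtrsim\delta k$.

Assume (9), and assume (7) for the projection onto the span of $\varphi_T$ and the first $2k$ coordinates. On that span, $W-1$ has norm $O(\chi)$. Consequently
$$\|z_T\|\lesssim\|\varphi_T\|,\qquad \|Y_T\|^2\lesssim\lambda,$$
and the nonzero eigenvalues of $M_H$ are at least $4\lambda$.

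*Step 1: eliminating the head.* Set $\zeta_i=(M_H^+)^{i+1}z_H$ for $i\ge0$. Since $\zeta_0=\Gamma_H(\Gamma_H^\top\Gamma_H)^{-1}D_H^{-1}\varphi_H$, we have $\|\zeta_0\|^2\asymp Q$. Also $\|\zeta_i\|\le(4\lambda)^{-i}\|\zeta_0\|$.

These vectors are independent of the tail columns. Apply Bernstein's inequality to $\sum_{j\in T}d_j\langle g_j,\zeta_i\rangle^2$, with failure probability $e^{-(1+i)k}$. For all $i$ this gives
$$\|Y_T^\top\zeta_i\|\lesssim\sqrt{1+i}\,(4\lambda)^{-i}\chi\sqrt{\lambda Q},\qquad \|M_T\zeta_i\|\lesssim\sqrt{1+i}\,(4\lambda)^{-i}R.\tag{10}$$

Let $\Pi,\Pi'$ be the spectral projections of $M,M'$ onto an interval inside $[0,2\lambda]$. We have $z_H=(M-M_T)\zeta_0$ and $\zeta_i=(M-M_T)\zeta_{i+1}$. Iterating gives
$$\Pi z=\Pi\Big(z_T-\sum_{i\ge0}M^iM_T\zeta_i\Big),\tag{11}$$
because the projected remainder decays geometrically. With (10), this proves (i).

In case (ii), $f_H=Y_H^\top\zeta_0$ and $Y^\top\zeta_i=M'(Y^\top-Y_T^\top)\zeta_{i+1}$. The same iteration gives
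$$\Pi'f=\Pi'\Big(f_T-\sum_{i\ge0}M'^iY_T^\top\zeta_i\Big),$$
and (10) proves (ii).

*Step 2: mass on the coordinates $J$.* From now on the interval is $I=I(\lambda,\delta)$. Define
$$\zeta=\sum_{i\ge0}\lambda^i\zeta_i,\qquad \tilde z=z_T-M_T\zeta,\qquad \rho=\varphi_T-D^{1/2}Y_T^\top\zeta.$$
On $I$ we have $|x^i-\lambda^i|\le i\delta(2\lambda)^i$. So (10) and (11) give
$$\|\tilde z\|\lesssim R,\qquad \|\Pi(z-\tilde z)\|\lesssim\delta R.\tag{12}$$
Let $E_J$ be the coordinate projection onto $J$. We have $\|E_J(W-1)\varphi_T\|\lesssim\chi\|\varphi_T\|$, and (9) gives $\|E_J(W-1)D_T^{1/2}\|\lesssim\chi\sqrt\lambda$. Thus
$$\|\Gamma_J^\top\tilde z-\rho_J\|\lesssim\chi R.\tag{13}$$

Given the head, $\rho_J=\varphi_J-v$, where the coordinates $v_j=d_j\langle g_j,\zeta\rangle$ are independent and centered. Their variances and squared sub-Gaussian norms are of order $\lambda^2Q/m$, since $\|\zeta\|\asymp\|\zeta_0\|$. By the Bernstein and Hoeffding inequalities, outside probability $Ce^{-c|J|}$,
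$$\|v\|^2\gtrsim|J|\lambda^2Q/m,\qquad |\langle\varphi_J,v\rangle|\le\tfrac12\|\varphi_J\|\|v\|.$$
Under the hypothesis of (iii), therefore,
$$\|\rho_J\|^2\ge\tfrac12(\|\varphi_J\|^2+\|v\|^2)\gtrsim\delta R^2.\tag{14}$$

*Step 3: from coordinates to eigenvectors.* We use a Davis–Kahan argument. The operator $V=(M'+\lambda)^{1/2}(1-\Pi')E_J$ satisfies
$$(M'-\lambda)V=V(D-\lambda)E_J+(M'+\lambda)^{1/2}(1-\Pi')(M'-D)E_J.$$
Outside $I$ we have $|x-\lambda|\ge\delta\lambda$ and $(x+\lambda)/|x-\lambda|\le3/\delta$. Also $\|(D-\lambda)E_J\|\le\delta\lambda/2$. By (9), $M'+\lambda\succeq(D+\lambda)/2$, and hence
$$\|V\|\le\tfrac12\|V\|+\tfrac3\delta\|(M'+\lambda)^{-1/2}(M'-D)E_J\|\le\tfrac12\|V\|+C\chi\sqrt\lambda/\delta.$$
Since $(1-\Pi)\Gamma_J=Y(1-\Pi')E_JD_J^{-1/2}$, we get $\|(1-\Pi)\Gamma_J\|\lesssim\chi/\delta$.

Combine this with $\|\Gamma_J\|\le2$ and (12)–(14):
$$\|\Pi z\|\ge\tfrac12\|\Gamma_J^\top\Pi\tilde z\|-C\delta R\ge(c\sqrt\delta-C\chi/\delta-C\delta)R.$$
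The conditions on $\delta$ make the right side at least a constant times $\sqrt\delta R$. ∎

### B.2 Proof of Proposition 1(b,c)

In each stage we apply Lemma 4 to all admissible integers $k$ and dyadic $\delta$. Since $\delta k\ge k^{2/3}$ and $k$ exceeds a large constant, the total failure probability is small.

Every admissible real window contains such a window of comparable width, after the constants are adjusted. The upper bounds extend to the whole range of $k$ by monotonicity, (5), and the bounds $\|f\|,\|y\|\lesssim1$.

*Stage 1.* Let $\nu_1$ be the spectral measure of $K$ at $f$. Take $n_0=N$ and $\varphi=\Lambda^{1/2}f$, so that $\nu_*(dx)=x\,\nu_1(dx)$. The power law gives the hypothesis of (iii), and (6) gives $R^2\asymp\lambda_k\Phi_1(k)$. Parts (ii) and (iii) yield
$$\nu_1([0,\lambda_k])\lesssim\Phi_1(k)\quad(k\le N),\qquad \nu_1(I(\lambda_k,\delta))\gtrsim\delta\Phi_1(k)\quad(k,\delta\text{ admissible}).\tag{15}$$

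It follows that, for $C\le h\le N$,
$$\sum_{j\le h}\tilde f_j^2/\kappa_j^2\asymp h^{2b}\Phi_1(h)+L_2(h).\tag{16}$$
The upper bound is the dyadic sum in (5). For the lower bound, take disjoint windows of fixed relative width at dyadic indices $k$ between a constant and $ch$. Each contributes at least $ck^{2b}\Phi_1(k)$. The last gives the first term of (16), and the first gives a constant. If $a-1=2b$, every window gives a constant, which produces the logarithm.

*Stage 2.* Take $n_0=n$ and $\varphi=\tilde f$, so that $\nu_*=\nu$. By (15), $\|\varphi_T\|^2\asymp\Phi_1(k)$ and $\|\varphi_J\|^2\gtrsim\delta\Phi_1(k)$. By (16), $R^2\asymp\Phi(k)$. Parts (i) and (iii) finish the proof. ∎

## Appendix C. From Training Loss to Test Loss

**A rank constraint.** Let $\omega_1\ge\dots\ge\omega_{C_*m}>0$, fix $\varphi$, and set $\psi_j=\varphi_j/\omega_j$. By (7), $\|\Gamma_*\psi\|\le C\|\psi\|$ outside probability $e^{-m}$, with $C$ independent of $C_*$. For $C_*$ large, (8) then gives
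$$|\langle\psi,\Gamma_*^\top v\rangle|\le\tfrac12\|\psi\|\|\Gamma_*^\top v\|.$$
Hence, for all $v$,
$$\sum_{j\le C_*m}(\varphi_j-\omega_j\langle g_j,v\rangle)^2\ge\omega_{C_*m}^2\|\psi-\Gamma_*^\top v\|^2\gtrsim\omega_{C_*m}^2(\|\psi\|^2+\|v\|^2).\tag{17}$$
In Stage 1, with $\omega_j=\sqrt{\lambda_j}$ and $\varphi=f$, this and (6) give
$$\inf_{w\in\mathbb R^N}\mathcal L(w)\gtrsim\Phi_1(N)\ge N^{-b}.\tag{18}$$

**Proof of Proposition 2.** Work in Stage 2, and put $e=\tilde f-K\Gamma^\top\alpha$. Then $\mathcal L=\|e\|^2$ and $\hat{\mathcal L}=\|\Gamma e\|^2$.

Split the indices into $H=\{j\le cn\}$ and its complement $T$. By (7) and (15), the singular values of $\Gamma_H$ lie in $[1/2,2]$, and
$$\|\Gamma_TK_T^{1/2}\|^2\lesssim\lambda_n,\qquad \|\Gamma\tilde f_T\|^2\lesssim\|\tilde f_T\|^2\lesssim\Phi(n).$$
Thus $\|\Gamma e_H\|\asymp\|e_H\|$, and $\|e_T\|^2+\|\Gamma e_T\|^2\lesssim\Phi(n)+\lambda_n^2\|\alpha\|^2$. This proves the upper bound in (3). It also proves
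$$\hat{\mathcal L}\lesssim\mathcal L+\Phi(n)+\lambda_n^2\|\alpha\|^2.\tag{19}$$

For the lower bound there are two cases.

- If $N\le C_*P$, then $\Phi(n)\asymp\Phi_1(N)\lesssim\mathcal L$ by (18). Moreover (7) bounds $\Gamma$ on the span of $f$ and the range of $F$, so $\hat{\mathcal L}\lesssim\mathcal L$.
- If $N>C_*P$, apply (17) with $\omega_j=\kappa_j$ and $\varphi=\tilde f$. By (16), it gives $\mathcal L\gtrsim\Phi(n)+\lambda_n^2\|\alpha\|^2$. Now use (19).

The same argument with $f=0$ has no $\Phi$ terms and proves (4). ∎

## Appendix D. Gradient Flow and Optimal Schedules

Work on the events of Propositions 1 and 2, and put $r=\lceil a\rceil+1$.

**Lemma 5.** *Let $w$ have the form (2), and let $1\le k\le n$. Suppose that, on the spectrum of $G$,*
$$|p(x)|\lesssim\min(1,\lambda_k/x)^r,\qquad |1-p(x)|\lesssim x/\lambda_n.$$
*Then $\hat{\mathcal L}(w)+\mathcal L(w)\lesssim\Phi(k)$.*

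*Proof.* Proposition 1(b), a dyadic decomposition and (5) give
$$\hat{\mathcal L}\lesssim{\sum_{j\le k}}'(j/k)^{2rb}\Phi(j)\lesssim\Phi(k).$$
Likewise, using also (6),
$$\lambda_n^2\|\alpha\|^2\lesssim\int\min(1,\lambda_n/x)^2d\nu\lesssim n^{-2b}{\sum_{j\le n}}'j^{2b}\Phi(j)\lesssim\Phi(n).\tag{20}$$
Apply (3) and $\Phi(n)\lesssim\Phi(k)$. ∎

### D.1 Proof of Theorem 1

On $[0,2]$, both methods satisfy $\max(0,1-tx)\le p(x)\le e^{-tx/2}$. By assumption, either $t\le1/\lambda_n$ or $\mu_n\gtrsim\lambda_n$. So Lemma 5 gives the noiseless upper bound.

If $k\ge cn$, the lower bound follows from (3) and (5). Otherwise $p\ge1/2$ on a window of fixed relative width at $\lambda_{Ck}$. Proposition 1(c) and (3) then give $\mathcal L\gtrsim\Phi(k)$.

Since $w_t$ is linear in $y$, noise adds
$$\frac{\sigma^2}P\sum_{j\le n}(1-p(\mu_j))^2\,\|FX^\top u_j/\mu_j\|^2$$
in expectation. Here $1-p(\mu_j)\asymp\min(1,t\mu_j)$. By (4), the squared norm lies between $c$ and $C(1+\lambda_n^2/\mu_j^2)$.

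The indices $j\le\max(1,ck)$ show that the sum is at least a constant times $k$. It is at most a constant times
$$\sum_{j\le n}\min(1,t\lambda_j)^2+n\min(t\lambda_n,\lambda_n/\mu_n)^2\lesssim k.\qquad∎$$

### D.2 Proof of Theorem 2(a,c)

We may leave steps unused, so assume $k=t^{2/b}\min(t,\sqrt B)\le n$. This changes $k$ by at most a constant factor. Any polynomial $\prod_i(1-x/\theta_i)$ with positive roots is realized by gradient descent with steps $1/\theta_i$.

For $x_*>0$ and $d=\lceil t/(2r)\rceil$, define the Fejér-type polynomial
$$q(x_*\sin^2\phi)=\Big(\frac{\sin d\phi}{d\sin\phi}\Big)^{2r}.$$
It has positive roots and degree $r(d-1)\le t/2$. On $[0,x_*]$,
$$0\le q(x)\le\min\Big(1,\frac{x_*}{d^2x}\Big)^r,\qquad 1-q(x)\lesssim t^2x/x_*,$$
where the last bound is Markov's inequality for polynomials. For $x\ge x_*$, Chebyshev's extremal inequality gives $|q(x)|\le(4x/x_*)^{t/2}$.

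Let $m=\lfloor c_1\min(t,\sqrt B)\rfloor$, with $c_1$ small. If $m=0$, take $p=q$ and $x_*=2$, and apply Lemma 5.

Otherwise $t\ge\max(2m,rb)$, and $\mu_j/\lambda_j\in[1/2,2]$ for $j\le m$. Put $\epsilon_j=(2m/j)^{-C_1m}$. Let $\theta_j$ be $\mu_j$ rounded up to a multiple of $\epsilon_j\lambda_j$. Specifying all the $\theta_j$ takes
$$\sum_{j\le m}\log_2(3/\epsilon_j)\lesssim C_1m^2$$
bits. This is at most $B$ if $c_1$ is chosen small after $C_1$. Take $x_*=\theta_m$ and
$$p(x)=q(x)\prod_{j\le m}(1-x/\theta_j)^{\lfloor t/(2m)\rfloor}.$$
Its degree is at most $t$, and $\lambda_k\asymp t^{-2}\lambda_m$. We check the hypotheses of Lemma 5.

On $[0,\mu_m]$ we have $0\le p\le q$ and $1-p(x)\lesssim t^2x/\lambda_m\lesssim x/\lambda_n$, as required.

At $\mu_j$ with $j\le m$, every linear factor is at most $4(m/j)^b$ in modulus, and the $j$th is at most $2\epsilon_j$. So, for $C_1=C_1(b)$ large,
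$$|p(\mu_j)|\le\big(16(m/j)^b\big)^t(2\epsilon_j)^{t/(4m)}\le(2m/j)^{-t}\lesssim(\lambda_k/\mu_j)^r.$$
Also $|1-p(\mu_j)|\le2\lesssim\mu_j/\lambda_n$. Lemma 5 proves (a).

Conjugate gradients minimizes $\hat{\mathcal L}$ over all polynomials in (2), so it has $\hat{\mathcal L}\lesssim\Phi(k)$. When $\mu_n\gtrsim\lambda_n$, the integral bound in (20) gives
$$\lambda_n^2\|\alpha\|^2\lesssim\lambda_n^2\|G^+y\|^2+\hat{\mathcal L}\lesssim\Phi(k).$$
Now (3) proves (c). ∎

## Appendix E. The Lower Bound for All Optimizers

Put $\ell=\log(NP)$. If $k\ge n\ell^{-33}$, Theorem 2(b) follows from (3) and (5). So assume $k<n\ell^{-33}$, and put $m=\min(t,\lceil\sqrt B\rceil)$. Then $k\asymp mt^{2/b}$ and $t\le n^{b/2}$.

By (3), it suffices to show that $\int p^2d\nu\ge\ell^{-C}\Phi(k)$ for every polynomial in the list. For $x\ge0$ we have $|1-x/\theta|\ge|1-x\operatorname{Re}(1/\theta)|$. Replace each reciprocal root by its real part, and drop those that are not positive. This cannot increase $|p|$ on $[0,\infty)$, and it does not depend on the instance. We may thus assume
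$$p(x)=\prod_i(1-x/\theta_i),\qquad\theta_i>0,$$
with at most $t$ factors. Since $\Phi\lesssim1$, we need only consider polynomials with $\int p^2d\nu\le1$.

### E.1 A Short List Cannot Locate Many Eigenvalues

Let $s_j=\sqrt{\mu_j}$ for $j\le n$.

**Lemma 6.** *Let $\rho=e^{-C\ell}$, with $C$ large. With probability at least $1-\varepsilon/2$:*

*(i) $|\langle u_j,y\rangle|\ge\rho$ for all $j\le n$.*

*(ii) Consecutive $s_j$ differ by more than $2\rho$.*

*(iii) For each polynomial in the list, fewer than $2m$ of the $s_j$ lie within $\rho^m$ of the set $\{\sqrt{\theta_i}\}$.*

*Proof.* Condition on an $A$ for which $F^\top F\succeq cN^{-b}$ and (18) hold.

Let $f_\perp$ be the part of $f$ orthogonal to the range of $F$. Then $Zf_\perp/\sqrt P$ is independent of $X$ and of the rest of $y$. Its coordinates are i.i.d. Gaussian with variance at least $cN^{-b}/P$. So (i) fails with probability $O(n\rho\sqrt{PN^b})$.

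The matrix $X$ has density proportional to $\exp(-\frac P2\operatorname{tr}X(F^\top F)^{-1}X^\top)$. The singular value decomposition has Jacobian
$$\prod_{i<j}(s_i^2-s_j^2)\prod_is_i^{|N-P|}$$
with respect to $ds$ and the invariant measures on the singular vectors (Edelman and Rao, 2005).

Let $h=(NP)^{-b-2}$ and $\Delta_j=\sum_{i=j}^n\upsilon_i$, where the $\upsilon_i$ are independent and uniform on $[0,h]$. Replacing $s$ by $s+\Delta$ does not decrease the Jacobian. If $s_1\le2$, it changes the Gaussian exponent by $O(PN^bn^2h)\le\log2$. So the density of the singular values at $s+\Delta$ is at least half its value at $s$. For every Borel set $\mathcal E$, therefore,
$$\Pr(s\in\mathcal E,\ s_1\le2)\le2\Pr(s-\Delta\in\mathcal E).\tag{21}$$
The event $s_1\le2$ holds by Proposition 1.

The $j$th gap of $s-\Delta$ is $s_j-s_{j+1}-\upsilon_j$. So (21) bounds the failure probability of (ii) by $4n\rho/h$.

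If $m=t$, then (iii) follows from (ii), since each root is close to at most one singular value.

Otherwise $B\le m^2$. Condition on $s$ and reveal $\upsilon_n,\upsilon_{n-1},\dots$ in order. Each successive coordinate of $s-\Delta$ has conditional density at most $1/h$. Take a union bound over the list and over sets of $2m$ indices. By (21), (iii) fails with probability at most
$$2^{B+1}(2nt\rho^m/h)^{2m}\le2^{B+1}e^{-2m^2\ell}\le2e^{-\ell}.\qquad∎$$

### E.2 Choosing Evaluation Points

Let $\delta=\ell^{-3}$, and let $U$ be the least positive multiple of $\delta$ with $U\ge2\log t$. Note that $U\lesssim\ell$. Put
$$x_0=(m\ell^{13})^{-b}e^{-U}.$$
Use the coordinate $z=\log(x/x_0)$, and set $v_i=\log(\theta_i/x_0)$.

Partition $[0,U)$ into cells $J$ of length $\delta$. Write $i\sim J$ if $\operatorname{dist}(v_i,J)<\delta$, and let $t_J$ count such $i$. Each root is near at most three cells.

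We claim that every cell contains a point $z_J$ with
$$\log|p(x_0e^{z_J})|\le C\ell,\qquad \sum_{i\sim J}\log\frac1{|z_J-v_i|}\le C\ell\,t_J.\tag{22}$$

The cells correspond to indices between $m\ell^{13}$ and $Ck\ell^{13}\lesssim n\ell^{-20}$. The middle third of each cell contains at least $4m$ of the $\lambda_j$, in the coordinate $z$. By Proposition 1(a), the corresponding $\mu_j$ are displaced by $O(\ell^{-10})$, so they lie in the cell.

Take $4m$ of them. For each, count the roots $i\sim J$ with $|\sqrt{\theta_i}-s_j|\le\rho$. By Lemma 6(ii), these counts sum to at most $t_J$. So at least $2m$ of the counts are at most $t_J/(2m)$. By Lemma 6(iii), one of the corresponding $s_j$ is farther than $\rho^m$ from every $\sqrt{\theta_i}$. Let $z_J=\log(\mu_j/x_0)$ for this $j$.

For $i\sim J$ we have $|z_J-v_i|\ge|s_j-\sqrt{\theta_i}|$, because both $s_j$ and $\sqrt{\theta_i}$ are at most $1$. The sum in (22) is therefore at most
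$$t_J\log(1/\rho)+\frac{t_J}{2m}\,m\log(1/\rho)\le C\ell\,t_J.$$
Finally, Lemma 6(i) and $\int p^2d\nu\le1$ give $|p(\mu_j)|\le1/\rho$. This proves (22).

### E.3 Few Roots Can Be Small

**Lemma 7.** *Condition (22) implies $\sum_i\min(1,x_0/\theta_i)\lesssim\ell^2$.*

*Proof.* Set
$$g(z)=\log|1-e^z|,\qquad \tau=\tfrac12-\tfrac1\ell,\qquad \psi(v)=\min(1,e^{-\tau v}),$$
$$\omega_J=\int_Je^{-\tau z}dz,\qquad \mathcal I(v)=\int_0^Ug(z-v)e^{-\tau z}dz.$$
Since $\log|p(x_0e^z)|=\sum_ig(z-v_i)$, the first part of (22) gives
$$\sum_i\sum_J\omega_J\,g(z_J-v_i)\le C\ell.\tag{23}$$
We bound $\mathcal I$ from below and then compare it with the inner sum.

*The integral.* A classical Mellin integral gives
$$\int_{\mathbb R}g(z)e^{-\tau z}dz=\int_0^\infty\frac{\log|1-x|}{x^{1+\tau}}dx=\frac\pi\tau\cot(\pi\tau)\ge\frac1\ell.$$
If $v\ge-\log2$, then $g(z-v)\le0$ for $z\le0$, and $g(z-v)\le z+1$ for $z\ge U$. Hence
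$$\mathcal I(v)\ge\psi(v)/\ell-C\ell e^{-\tau U}\ge\psi(v)/\ell-C\ell/t.\tag{24}$$
The last step uses $e^{-U/2}\le1/t$ and $U\lesssim\ell$. If $v<-\log2$, then $\mathcal I(v)\ge\mathcal I(-\log2)$, because $g$ increases on $(0,\infty)$. So (24) holds for all $v$.

*Distant cells.* We have $|g'(z)|\le\min(1,e^z)(1+1/|z|)$. For a root $v$, consider the cells at distance at least $\delta$ from it. On these cells, the sum and the integral differ by at most
$$C\delta\int_{z\ge0,\ |z-v|\ge\delta}|g'(z-v)|e^{-\tau z}dz\lesssim\delta\log(1/\delta)\,\psi(v).$$

*Nearby cells.* If $i\sim J$, the integral of $g(z-v_i)e^{-\tau z}$ over $J$ is negative, and $\omega_J\lesssim\delta\psi(v_i)$. Also $g(z)\ge\log|z|-1$ for $|z|\le2\delta$. The second part of (22) thus gives
$$\sum_J\omega_J\sum_{i\sim J}g(z_J-v_i)\ge-C\ell\sum_J\omega_Jt_J\ge-C\ell\delta\sum_i\psi(v_i).$$

There are at most $t$ roots. Combining these estimates with (23) and (24) gives
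$$(\ell^{-1}-C\ell^{-2})\sum_i\psi(v_i)\le C\ell.$$
Since $\psi(v_i)\ge\min(1,x_0/\theta_i)$, the lemma follows. ∎

### E.4 Proof of Theorem 2(b)

Let $d\asymp\ell^2$ be an integer bounding the sum in Lemma 7, and put $x_1=x_0/(2d)$. Factor $p=p_1p_2$ with $p_1(0)=p_2(0)=1$, where $p_1$ contains the roots $\theta_i\le x_0$. Then $\deg p_1\le d$. On $[0,x_1]$,
$$p_2(x)\ge1-x\sum_{\theta_i>x_0}1/\theta_i\ge\tfrac12.$$

The maximum of $|p_1|$ on $[0,x_1]$ is at least $1$. Markov's inequality bounds $|p_1'|$ there by $2d^2/x_1$ times this maximum. So $|p|\ge1/4$ on a subinterval of length $x_1/(4d^2)$.

Write its midpoint as $\lambda_{k'}\in[x_1/(8d^2),x_1]$. The subinterval contains $I(\lambda_{k'},\delta')$, where $\delta'=1/(8d^2)\asymp\ell^{-4}$. Moreover
$$\ell^{13}\le k'\lesssim k\ell^{19}\le n\ell^{-14}.$$
So Proposition 1(c) applies to this window. With (5), it gives
$$\int p^2d\nu\gtrsim\ell^{-4}\Phi(k')\ge\ell^{-C}\Phi(k).$$
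This holds for all polynomials in the list on the events of Propositions 1 and 2 and Lemma 6. Together these have probability at least $1-\varepsilon$. ∎

## Appendix F. Compute-Optimal Exponents

Logarithmic factors are $\mathsf C^{o(1)}$. Since $P\ge2N$, the width term of $\Phi$ dominates the data term. By Theorems 1 and 2, it remains to minimize $k^{1-a}+k^{1-b}/N$ subject to $k\le N$ and $Nk^\gamma\le\mathsf C$. Taking $N=\mathsf C/k^\gamma$ leaves
$$k^{1-a}+k^{1+\gamma-b}/\mathsf C,\qquad 1\le k\le\mathsf C^{1/(1+\gamma)}.$$

If $a-1\le b$, the first term dominates throughout. The right endpoint is optimal and gives $\beta=(a-1)/(1+\gamma)$.

If $a-1>b$, the two terms cross at $k=\mathsf C^{1/(a-b+\gamma)}$. Before the crossing, the decreasing first term dominates. After it, the monotone second term dominates. Up to constants, the minimum is therefore at the crossing or at the right endpoint. These give the exponents $(a-1)/(a-b+\gamma)$ and $b/(1+\gamma)$, which proves Corollary 3. ∎
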